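# Label Cleaning That Does No Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Duchi show that majority vote can repair a mis-specified classifier. We ask what cleaning does to a model that needed no repair. A cleaning rule keeps logistic regression consistent in every well-specified problem if and only if it raises the label probabilities to a fixed power $r$, and majority vote over three or more labels does not. We determine how many raw labels such a rule must read, to within a universal constant, for every label distribution, number of classes and integer $r$. In a Gaussian multiclass model, the least possible inflation of variance per label is of order $r$ if all examples receive equally many labels. It is of order $\log r$ if the rule may stop adaptively, and bounded if the rule may also discard easy examples. With the last rule, ordinary logistic regression recovers the Bayes classifier from $B$ labels at rate $B^{-1/2}$ over a broad class of mis-specified links. Over the same class, no method with a fixed number of labels per example improves on $B^{-1/3}$.

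## 1 Introduction

Many labeled datasets reach the analyst already cleaned. Several annotators look at an example, a vote merges their answers, and a model is fit to the winners. Cheng and Duchi [3] give a strong argument for this practice. When a class of predictors contains the Bayes classifier but gets the label probabilities wrong, fitting raw labels can be inconsistent, while fitting majority votes becomes consistent as the number $m$ of votes grows. Cheng, Asi and Duchi [2] give the opposing argument. In a correct binary logistic model with Gaussian features, majority vote inflates the variance by a factor of order $\sqrt m$.

Whoever cleans a dataset rarely knows whether the model fit later will be right. This suggests a question: *can labels be cleaned in a way that repairs wrong models and costs correct ones nothing?* Two costs are possible. One is the known loss of efficiency. The other is a loss of consistency, because a vote changes the law of the label and can make a correct model incorrect.

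Avoiding the second cost turns out to require exact sampling from the law proportional to $p_y^r$, given only draws from $p$. This is a Bernoulli factory problem [9]. With two classes, Wald's sequential test [15] solves it. With more classes, one can wait for $r$ identical draws, as Shao et al. [13] do, or use the general construction of Morina et al. [12]. The closest work is the recent preprint [4]. For each fixed integer $r$, it gives an exact sampler whose cost has the optimal order $1/\|p\|_r$, up to factors depending on $r$. Robustness requires $r\to\infty$, however, so those factors decide the statistical question.

We first characterize the rules that preserve consistency (Theorem 1). We then find their optimal cost, with constants independent of $r$, $p$ and the number of classes (Theorem 2). From this cost we obtain the efficiency of cleaning in a correct model (Theorem 3) and a parametric rate in an incorrect one (Theorem 4). In the Gaussian model of [3], the conflict between efficiency and robustness thus disappears, up to constants, once the cleaner may spend its labels unevenly and discard examples.

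The last two results borrow from active learning. Relabeling an example until a sequential test stops goes back at least to Kääriäinen [7]; see also Hanneke and Yang [6]. The exponents $1/3$ and $1/2$ are the familiar passive and active ones [10, 1], and Fithian and Hastie [5] subsample easy examples for logistic regression. Our rules never see the features or a fitted model, so they can be run before anyone chooses either.

## 2 Preliminaries

Labels lie in $[k]=\{1,\dots,k\}$ with $k\ge2$, and $p(x)$ is the law of a label given $X=x$. Let $\mathcal P_k$ be the probability simplex and $\mathcal P_k^\circ$ its subset of positive vectors. We write $\Delta(p)$ for the difference between the two largest entries of $p$. A score function $f:\mathcal X\to\mathbb R^k$ predicts a largest coordinate. Its misclassification risk is $R(f)$, and $R^\star$ is the Bayes risk.

We use the softmax link and the logistic loss,
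$$
\sigma(s)_y=\frac{e^{s_y}}{\sum_l e^{s_l}},\qquad \varphi(s,y)=-\log\sigma(s)_y .
$$
Linear predictors are $f_\Theta(x)=\Theta^\top x$, where $\Theta=[\theta_1\cdots\theta_k]$ lies in $\mathcal H=\{\Theta\in\mathbb R^{d\times k}:\Theta\mathbf 1=0\}$ with the Frobenius norm. A problem is *well-specified* if $\mathbb E\|X\|<\infty$ and $p(x)=\sigma(\Theta^{\star\top}x)$ for some $\Theta^\star\in\mathcal H$.

For $r>0$ define $p^{(r)}\in\mathcal P_k$ by $p^{(r)}_y=p_y^r/\sum_l p_l^r$. Then
$$
\sigma(s)^{(r)}=\sigma(rs)\qquad\text{and}\qquad p^{(r)}_y\le \Big(\frac{p_y}{\max_l p_l}\Big)^r\le e^{-r(\max_l p_l-p_y)} . \tag{1}
$$

### 2.1 Cleaners

A *cleaner* $A$ reads labels $Y_1,Y_2,\ldots$, drawn i.i.d. from $p=p(X)$, and may use independent randomness. At a stopping time $\tau$ it returns a label or the symbol $\star$, which means that it abstains. It does not see $X$. We require that, for each $p\in\mathcal P_k^\circ$, it stop almost surely and return each label with positive probability. Its *retention* is $\pi_A(p)=\mathbb P_p(A\ne\star)$.

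As in the ranking example of [3], we set $\varphi(s,\star)=0$. The surrogate risk is
$$
R_{\varphi,A}(f)=\mathbb E[\varphi(f(X),A)].
$$
A cleaner has a *fixed panel* if $\tau$ equals a constant $m$, which is the repeated sampling model of [3]. It has *order* $r$ if its law given $A\neq\star$ is $p^{(r)}$ for every $p\in\mathcal P_k^\circ$.

**Example 1 (Unanimity).** Read $r$ labels, return their common value if they agree, and otherwise abstain. This cleaner has order $r$. It spends $r/\|p\|_r^r$ raw labels per label returned, which is exponential in $r$.

**Example 2 (Lead by $r$).** For $k=2$, read labels until one class leads by $r$, and return that class. By the gambler's ruin formula, this cleaner has order $r$.

## 3 Harmless cleaning

Logistic regression on raw labels is consistent in every well-specified problem. We ask that cleaning keep this guarantee.

**Definition 1.** A cleaner $A$ is *harmless* if, in every well-specified problem of every dimension, each minimizer of $\Theta\mapsto R_{\varphi,A}(f_\Theta)$ satisfies $\operatorname{argmax}_y\langle\theta_y,X\rangle\subset\operatorname{argmax}_y p_y(X)$ almost surely.

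### 3.1 Consistency failure with majority vote

Take $k=2$ and three votes. Majority vote maps odds $o$ to odds $o^2(o+3)/(3o+1)$. Let $X$ usually equal $e_1$ or $e_2$, where the true odds are $2$ and $4$, so that the cleaned odds are $20/7$ and $112/13$. Give the point $(2.03,-1)$ a small probability. Its true log-odds are $0.03\log2>0$. As its probability tends to zero, its fitted log-odds tend to
$$
2.03\log(20/7)-\log(112/13)<0 .
$$
Raw labels classify this point correctly, and cleaned labels do not. The next theorem shows that only powers escape such examples.

**Theorem 1.** *A cleaner is harmless if and only if it has order $r$ for some real $r>0$. If a harmless cleaner reads at most $m$ labels, then $r\in\{1,\dots,m\}$. If it also never abstains, then $r=1$.*

See Appendix A.1 for the proof. A harmless rule that always returns a label from a fixed panel therefore has the same law as one raw label. Majority vote over $m\ge3$ labels does not have this law, however it breaks ties. Indeed, at $p=(\epsilon,1-\epsilon,0,\dots,0)$ it returns class 1 with probability $O(\epsilon^2)$, and its law is continuous in $p$.

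A cleaner of order $r$ preserves more than the classifier. By (1), the population fit is $r\Theta^\star$, so dividing by $r$ recovers the true label probabilities.

### 3.2 The power vote

Fix integers $m\ge r\ge1$, and let $N\in\mathbb N^k$ count the labels in a panel of size $m$. With $(j)_r=j(j-1)\cdots(j-r+1)$, define
$$
S(n)=\sum_y (n_y)_r\qquad\text{and}\qquad S^+(n)=\max_y S(n+re_y).
$$
The *power vote* $\mathsf{Pow}_{m,r}$ returns each class $y$ having $N_y\ge r$ with probability
$$
\frac{(N_y)_r}{S^+(N-re_y)}, \tag{2}
$$
and otherwise abstains. These probabilities sum to at most one because $S^+(N-re_y)\ge S(N)$.

In words, $S(N)$ counts the ordered $r$-tuples of annotators who agree. The rule picks one such tuple uniformly and proposes its label. It accepts with probability equal to $S(N)$ divided by the value $S$ would have if those $r$ annotators had sided with the leader among the others.

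The *sequential power vote* $\mathsf{Pow}_r$ runs $\mathsf{Pow}_{m,r}$ on fresh panels of sizes $m=r,2r,4r,\ldots$ until one returns a label.

### 3.3 The cost of harmless cleaning

For $r\ge1$, let $q_{\max}=\max_y p_y^{(r)}$ and define
$$
\beta_r(p)=\min\Big\{r,\ 1+\Big|\log\frac{q_{\max}}{1-q_{\max}}\Big|\Big\},\qquad
M_r(p)=\frac{r^2}{\beta_r(p)\,\|p\|_r},
$$
where $\beta_r(p)=r$ if $q_{\max}=1$.

**Theorem 2.**

1. *Let $m\ge r\ge1$ be integers and $p\in\mathcal P_k$. Given that it does not abstain, $\mathsf{Pow}_{m,r}$ has law $p^{(r)}$. Its retention is at least $3/4$ whenever $m\ge1000\,M_r(p)$. The rule $\mathsf{Pow}_r$ has law $p^{(r)}$ and satisfies $\mathbb E_p[\tau]\le6000\,M_r(p)$.*
2. *Every cleaner $A$ of real order $r\ge1$ satisfies*
$$
\frac{\mathbb E_p[\tau]}{\pi_A(p)}\ge\frac{M_r(p)}{700}\qquad\text{for all }p\in\mathcal P_k^\circ .
$$

We prove the theorem in Appendix A.2. Thus $\mathsf{Pow}_r$ is within a universal factor of every exact sampler at every $p\in\mathcal P_k^\circ$, including samplers tuned to that $p$. For fixed $r$ this recovers the order $1/\|p\|_r$ of [4].

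The factor $r^2/\beta_r(p)$ shows where the labels go. For fixed $k$, a tie for first place costs about $r^2$ labels, and a gap $\Delta\ge1/r$ costs about $r/\Delta$. The uniform law costs about $rk^{1-1/r}\max\{1,r/\log k\}$.

We always have $M_r(p)\le kr^2$, so a large fixed panel supports an order $r\asymp\sqrt{m/k}$. For comparison, majority vote scales the binary logistic fit by a factor of order $\sqrt m$ [2, Corollary 2].

## 4 Robustness and efficiency

We first check that power votes retain the robustness that Cheng and Duchi prove for majority vote [3, Theorem 2].

**Proposition 1.** *Suppose that $p(X)$ almost surely has a unique largest entry $y^\star(X)$. Let $\mathcal F$ be a cone containing some $f^\star$ with $\mathbb E\|f^\star(X)\|<\infty$ that almost surely ranks $y^\star(X)$ strictly first. Let $A_r$ be $\mathsf{Pow}_r$, or $\mathsf{Pow}_{m,r}$ with $m\ge1000kr^2$. If $f_r\in\mathcal F$ and $R_{\varphi,A_r}(f_r)-\inf_{\mathcal F}R_{\varphi,A_r}\to0$ as $r\to\infty$, then $R(f_r)\to R^\star$.*

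The proof, in Appendix B.1, uses the scaling argument of [3].

### 4.1 Discarding easy examples

An example with gap $\Delta\gg1/r$ costs $\mathsf{Pow}_r$ about $r/\Delta$ labels. Yet roughly $\Delta^{-2}$ labels reveal that it is easy, and easy examples say little about the decision boundary. We therefore screen examples before cleaning them.

For an integer $r\ge2$, the *screened power vote* $\mathsf{Scr}_r$ runs as follows.

1. For $j=\lfloor\log_2r\rfloor,\dots,2,1$ in turn, read $m_j=\lceil64\,j\,r^24^{-j}\rceil$ fresh labels. Stop at the first stage whose empirical distribution has gap at least $2^j/r$, and call its index $J$. Set $J=0$ if there is no such stage.
2. With probability $2^{-J/2}$, run $\mathsf{Pow}_r$ on fresh labels. Otherwise abstain.

The second step uses fresh labels, so $\mathsf{Scr}_r$ has order $r$ and is harmless. Appendix B.2 proves the following bounds.

**Lemma 1.** *Let $z=\max\{1,r\Delta(p)\}$. There is a constant $C$, depending only on $k$, such that $\mathsf{Pow}_r$ satisfies $\mathbb E_p[\tau]\le Cr^2z^{-1}$, while $\mathsf{Scr}_r$ satisfies*
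$$
\mathbb E_p[\tau]\le Cr^2z^{-3/2}\qquad\text{and}\qquad\pi(p)\ge\tfrac12z^{-1/2}.
$$

### 4.2 Efficiency in a correct model

For the rest of this section we adopt the multiclass setting of [3, Section 4.3]. We take $X\sim\mathsf N(0,I_d)$ with $d\ge2$, and $\Theta^\star\in\mathcal H$ of rank $k-1$. The target is the direction $\operatorname{dir}(\Theta^\star)=\Theta^\star/\|\Theta^\star\|$, which determines the Bayes classifier, and we set $\operatorname{dir}(0)=0$. Positive constants $c$ and $C$ may depend on $d$, $k$ and the Gram matrix $\Theta^{\star\top}\Theta^\star$.

Suppose the problem is well-specified, and let $\widehat\Theta_n$ be the logistic regression fit to $n$ examples cleaned by a harmless $A$. By standard M-estimation theory [14, Chapter 5], $\sqrt n(\operatorname{dir}\widehat\Theta_n-\operatorname{dir}\Theta^\star)$ has a limit law $\mathsf N(0,\Sigma_A)$. Define the *variance per label*
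$$
V(A)=\mathbb E[\tau]\cdot\operatorname{tr}\Sigma_A .
$$
A budget of $B$ raw labels then gives asymptotic squared error $V(A)/B$. Fitting all the raw labels gives a constant variance per label, however many each example receives. For binary majority vote, the same quantity has order $\sqrt m$ [2, Corollary 2].

**Theorem 3.** *Let $r\ge2$ be an integer.*

1. *Every fixed-panel cleaner of order $r$ has $V\ge cr$. The rule $\mathsf{Pow}_{m,r}$ with $m=1000kr^2$ has $V\le Cr$.*
2. *Every cleaner of order $r$ that never abstains has $V\ge c\log r$. The rule $\mathsf{Pow}_r$ has $V\le C\log r$.*
3. *The rule $\mathsf{Scr}_r$ has $V\le C$.*

See Appendix B.4 for the proof. Fixed panels pay the same order of variance as majority vote with $m\asymp r^2$. The screened vote cleans to an arbitrarily high order while staying within a constant factor of the efficiency of raw labels.

### 4.3 Rates in an incorrect model

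We now drop the logistic link. Write $\Gamma_y(x)=\max_l\langle\theta^\star_l-\theta^\star_y,x\rangle$, and assume only that, for some $c_0>0$ and all $x$ and $y$,
$$
c_0\min\{1,\Gamma_y(x)\}\ \le\ \max_lp_l(x)-p_y(x)\ \le\ \Gamma_y(x)/c_0 . \tag{L}
$$
Constants may now also depend on $c_0$. The function $p$ need not be continuous, nor a function of $\Theta^{\star\top}x$. The softmax link satisfies (L) with $c_0=1/(2k)$, and the corrupted link in the experiments of [3] satisfies it with a smaller constant.

Fixed panels face the cube-root rate familiar from maximum score estimation [10], whatever is done with their labels.

**Proposition 2.** *Let $c_0\le1/(3k)$. Consider any estimator $\widehat U$ based on $n$ examples with $m$ raw labels each, where $nm\le B$. There are a rotation $\Theta'$ of $\Theta^\star$ and a function $p$ satisfying (L) for $\Theta'$ under which*
$$
\mathbb P\big(\|\widehat U-\operatorname{dir}\Theta'\|\ge cB^{-1/3}\big)\ge\tfrac14 .
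$$

The screened vote attains the parametric rate, with no change to the fitting procedure.

**Theorem 4.** *Assume (L). Clean $n\ge2$ examples by $\mathsf{Scr}_r$ with $r=n$, obtaining $A_1,\dots,A_n$. Let $\widehat\Theta\in\mathcal H$ be within $1$ of minimizing $\sum_{i}\varphi(\Theta^\top X_i,A_i)$. Then the expected total number of raw labels is at most $Cn^2$, and*
$$
\mathbb P\Big(\|\operatorname{dir}\widehat\Theta-\operatorname{dir}\Theta^\star\|>\frac un\Big)\le\frac C{\sqrt u}\qquad\text{for all }u\ge1 .
$$
*In particular, an expected budget of $B$ labels gives error $O_P(B^{-1/2})$, uniformly over all $p$ satisfying (L) and all rotations of $\Theta^\star$.*

Appendices B.5 and B.6 contain the proofs. We allow an approximate minimizer because the cleaned sample may be separable.

## 5 Discussion and future work

Majority vote fixes the size of the panel and always returns a label. Theorem 1 shows that these two habits together are incompatible with harmless cleaning, and Theorems 3 and 4 measure the gain from giving them up. Several questions remain.

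**Dimension and design.** Theorems 1 and 2 do not restrict the design. Theorems 3 and 4 use Gaussian features in fixed dimension, and we have not tracked the dependence on $d$. The screening rule is also tuned to gaps that vanish linearly at the boundary. A single rule that adapts to an unknown noise exponent would be valuable.

**Other losses and annotators.** Powers arise because the softmax link makes log-odds linear. Other losses will single out other transformations, whose costs we do not know. We also assume that annotators are i.i.d. given the example, as when each is drawn afresh from a common pool.

**Constants.** The constants in Theorem 2 are far apart, and we have not tested these rules numerically. Finding the best retention for panels of five or ten annotators is a natural next step.

## A Proofs for harmless cleaning

### A.1 Proof of Theorem 1

If $A$ has order $r$, then (1) gives
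$$
R_{\varphi,A}(f_\Theta)-R_{\varphi,A}(f_{r\Theta^\star})
=\mathbb E\Big[\pi_A(p(X))\,\mathrm{KL}\big(\sigma(r\Theta^{\star\top}X)\,\big\|\,\sigma(\Theta^\top X)\big)\Big].
$$
As $\pi_A>0$, every minimizer has $\Theta^\top X=r\Theta^{\star\top}X$ almost surely. Hence $A$ is harmless.

Conversely, let $A$ be harmless. On $H=\{t\in\mathbb R^k:\mathbf 1^\top t=0\}$, define $G:H\to H$ by letting $\sigma(G(t))$ be the law of $A$ given $A\ne\star$ when $p=\sigma(t)$.

**Part 1: $G$ is linear.** Fix $t^1,\dots,t^d\in H$ and $b\in\mathbb R^d$, and let $\Theta^\star$ have rows $t^i$. Let $X=b$ with probability $\epsilon$, and otherwise let $X$ be uniform on $e_1,\dots,e_d$.

The surrogate risk is $(1-\epsilon)F_0+\epsilon F_1$, where $F_1$ is nonnegative and convex. The function $F_0$ is strictly convex and coercive on $\mathcal H$, and its minimizer $\Theta_0$ has rows $G(t^i)$. The minimizer $\Theta_\epsilon$ of the risk satisfies
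$$
F_0(\Theta_\epsilon)\le F_0(\Theta_0)+\tfrac{\epsilon}{1-\epsilon}F_1(\Theta_0),
$$
so $\Theta_\epsilon\to\Theta_0$ as $\epsilon\downarrow0$. Harmlessness at the point $b$ gives, in the limit,
$$
y\text{ is the unique largest coordinate of }\sum_ib_it^i
\ \Longrightarrow\
y\text{ is a largest coordinate of }\sum_ib_iG(t^i). \tag{3}
$$

Now suppose $\sum_ib_it^i=0$. For any $y$, append the vector $e_y-\mathbf 1/k$ with coefficient $\delta>0$, apply (3), and let $\delta\downarrow0$. Every coordinate of $\sum_ib_iG(t^i)\in H$ is then a largest one, so this vector is zero. Thus $G$ preserves all linear relations, and is linear.

**Part 2: $G$ is a positive multiple of the identity.** By (3) and continuity, $G$ maps each cone $K_y=\{t\in H:t_y=\max_lt_l\}$ into itself. The linear form $G_i-G_j$ therefore vanishes on $K_i\cap K_j$, which spans $\{t\in H:t_i=t_j\}$. It follows that $G_i(t)-G_j(t)=r_{ij}(t_i-t_j)$ for some scalar $r_{ij}$.

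Summing this identity around any three classes shows that all the $r_{ij}$ agree. Hence $G(t)=rt$. Harmlessness for a design with a single point forces $r>0$, so $A$ has order $r$.

**Part 3: bounded panels.** Suppose $\tau\le m$, and take $p\propto(z,1,\dots,1)$ with $z>0$. Then $\mathbb P_p(A=y)=Q_y(z)/(z+k-1)^m$ for nonzero polynomials $Q_y$ of degree at most $m$. Comparing orders of vanishing at zero in $Q_1(z)=z^rQ_2(z)$ shows that $r$ is an integer and $r\le m$.

If $A$ never abstains, then
$$
Q_1(z)(z^r+k-1)=z^r(z+k-1)^m .
$$
Each of the $r$ distinct complex roots of $z^r+k-1$ must then equal $1-k$, so $r=1$. ∎

### A.2 Proof of Theorem 2

Order the classes so that $p_1$ is largest. Write $q=p^{(r)}$, $a=|\log(q_1/(1-q_1))|$ and $\beta=\min\{r,1+a\}$.

**Part 1: exactness.** Let $N'$ count $m-r$ i.i.d. labels. Summing over ordered $r$-tuples of annotators gives the factorial moment identity
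$$
\mathbb E[(N_y)_r\,F(N-re_y)]=(m)_r\,p_y^r\;\mathbb E[F(N')] \tag{4}
$$
for every function $F$. With $F=1/S^+$, this shows that $\mathsf{Pow}_{m,r}$ returns $y$ with probability proportional to $p_y^r$. Its retention is
$$
\pi=\mu\,\mathbb E[1/S^+(N')],\qquad\text{where }\mu=(m)_r\|p\|_r^r .
$$

**Part 2: a bound on the retention.** Let $h(j)=(j+r)_r-(j)_r$, so that $S^+(n)=S(n)+\max_yh(n_y)$. The function $h$ is nondecreasing, since $j\mapsto(j)_r$ is convex on the nonnegative integers. Jensen's inequality and $\mathbb E[S(N')]\le\mu$ give
$$
1/\pi-1\le\mathbb E\big[\max_yh(N'_y)\big]/\mu .
$$

Put $\Lambda=m\|p\|_r\le m$, and let $L$ be an integer in $[2r,\Lambda]$. For $j\ge L$,
$$
\frac{h(j)}{(j)_r}=\prod_{i=0}^{r-1}\Big(1+\frac r{j-i}\Big)-1\le\rho:=e^{2r^2/L}-1 .
$$
Consequently
$$
\max_yh(N'_y)\le\rho\,(L)_r+\rho\sum_y(N'_y)_r\,1\{N'_y>L\}.
$$
Since $L\le m$, we have $(L)_r/\mu\le(L/\Lambda)^r$. By (4) applied to $N'$, the last sum has mean at most $\mu\,\mathbb P(\mathrm{Bin}(m,p_1)>L-r)$. Therefore
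$$
\frac1\pi-1\le\big(e^{2r^2/L}-1\big)\Big[(L/\Lambda)^r+\mathbb P\big(\mathrm{Bin}(m,p_1)>L-r\big)\Big]. \tag{5}
$$

**Part 3: retention at least $3/4$.** Assume $m\ge1000M_r(p)$, and put $\eta=\beta/r\le1$. The assumption reads $\Lambda\eta\ge1000r$, or equivalently $\Lambda\eta^2\ge1000\beta$. Any $L\ge\Lambda/2$ then satisfies $2r^2/L\le0.004\beta$. We also use the inequality $e^{-\eta/2}\le1-3\eta/8$.

*Case 1: $\beta\le18$.* Taking $L=\lfloor\Lambda\rfloor$ in (5) gives $1/\pi-1\le2(e^{0.072}-1)<1/3$.

*Case 2: $\beta>18$ and $q_1\le1/2$.* Here $q_1\le e^{-a}\le e^{-\beta/2}$, so
$$
mp_1=\Lambda q_1^{1/r}\le\Lambda(1-3\eta/8).
$$
Take $L=\lfloor\Lambda(1-\eta/8)\rfloor$. Then $(L/\Lambda)^r\le e^{-\beta/8}$ and $L-r-mp_1\ge\Lambda\eta/8$. By the Chernoff bound, the probability in (5) is at most $e^{-\Lambda\eta^2/128}\le e^{-\beta}$. Hence
$$
1/\pi-1\le2e^{0.004\beta-\beta/8}<1/3 .
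$$

*Case 3: $\beta>18$ and $q_1>1/2$.* Put $\lambda=mp_1\ge\Lambda/2$, so that $r\le\lambda\eta/8$. Let $S_-=\sum_{y>1}(N_y)_r$, whose mean is at most $\lambda^re^{-a}\le\lambda^re^{1-\beta}$. By the Chernoff and Markov inequalities, the event
$$
N_1\ge\lambda(1-\eta/8)\qquad\text{and}\qquad S_-\le\lambda^re^{-\beta/2}
$$
fails with probability at most $e^{-\beta}+e^{1-\beta/2}$.

Since $(j)_r\ge(j-r)_+^r$, on this event every $y>1$ satisfies
$$
N_y\le r+\lambda e^{-\eta/2}\le\lambda(1-\eta/4)\le N_1-r .
$$
Class 1 thus remains a leader in $N-re_1$, and so $S^+(N-re_1)=S(N)$. Moreover,
$$
(N_1)_r\ge\lambda^r(1-\eta/4)^r\ge\lambda^re^{-\beta/3}.
$$
By (2), the vote then returns class 1 with probability at least $1-S_-/(N_1)_r\ge1-e^{-\beta/6}$. Altogether, $\pi\ge1-e^{-18}-e^{-8}-e^{-3}>3/4$.

**Part 4: the sequential vote.** Each panel returns $y$ with probability proportional to $p_y^r$, so the same holds for $\mathsf{Pow}_r$. Let $m_0$ be the first panel size that is at least $1000M_r(p)$. As $M_r(p)\ge r$, we have $m_0\le2000M_r(p)$. Earlier panels use fewer than $m_0$ labels in total. By Part 3,
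$$
\mathbb E_p[\tau]\le m_0+\sum_{j\ge0}2^jm_0\,4^{-j}=3m_0\le6000M_r(p).
$$

**Part 5: the lower bound.** Repeat $A$ until it returns a label. The resulting rule has law $p^{(r)}$ for every $p\in\mathcal P_k^\circ$. By Wald's identity, it reads $T=\mathbb E_p[\tau]/\pi_A(p)$ labels on average.

We use the sequential change-of-measure inequality [15; 8, Lemma 1]. If a rule stops almost surely under $p$ and $p'$, and $E$ is an event determined when it stops, then $T\cdot\mathrm{KL}(p\|p')$ is at least the binary relative entropy of $\mathbb P_p(E)$ from $\mathbb P_{p'}(E)$.

Obtain $p'$ by multiplying $p_1$ by $e^u$ and renormalizing, and let $E$ be the event that class 1 is returned. The odds of $E$ change by the factor $e^{ru}$, so
$$
T\,K(p_1,u)\ge K(q_1,ru),\qquad\text{where }K(s,u)=\log(1-s+se^u)-su . \tag{6}
$$
We have $K(s,u)\le s(e^u-1-u)$ and $K(s,-u)=K(1-s,u)$. For $s=\min\{q_1,1-q_1\}$ and $w\ge0$,
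$$
K(s,a+w)=\log(1+e^w)-sw+s\log s+(1-s)\log(1-s)\ge w/2-\log2 .
$$

If $q_1\le1/2$, take $u=(a+4\beta)/r$. The right side of (6) is then at least $\beta$. Since $p_1e^{a/r}\le\|p\|_r$, and since $u\le5\beta/r$ unless $\beta=r$,
$$
K(p_1,u)\le p_1e^u\min\{1,u^2/2\}\le\tfrac{25}2e^4\,\|p\|_r\,\beta^2/r^2 .
$$
As $\tfrac{25}2e^4<700$, we obtain $T\ge M_r(p)/700$.

If $q_1>1/2$, take $u=-(2a+4)/r$. The right side of (6) is at least $(a+2)/2$, while $K(p_1,u)\le\|p\|_r\min\{|u|,u^2/2\}$. Hence
$$
T\ge\frac1{4\|p\|_r}\max\Big\{r,\frac{r^2}{a+2}\Big\}\ge\frac{M_r(p)}8 .
$$
This completes the proof. ∎

## B Proofs for robustness and efficiency

### B.1 Proof of Proposition 1

If $f(x)$ does not rank $y^\star(x)$ strictly first, then $\varphi(f(x),y^\star(x))\ge\log2$. The cleaner returns $y^\star(x)$ with probability at least $3/(4k)$, so
$$
R(f)-R^\star\le\frac{4k}{3\log2}R_{\varphi,A_r}(f).
$$
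For $s>0$, inequality (1) gives
$$
R_{\varphi,A_r}(sf^\star)\le\mathbb E\big[\varphi(sf^\star(X),y^\star(X))\big]+2sk\,\mathbb E\big[\|f^\star(X)\|\,e^{-r\Delta(p(X))}\big].
$$
The first integrand is at most $\log k$. Letting $r\to\infty$ and then $s\to\infty$, dominated convergence shows that $\inf_{\mathcal F}R_{\varphi,A_r}\to0$. The two bounds together give $R(f_r)\to R^\star$. ∎

### B.2 Proof of Lemma 1

Write $\Delta=\Delta(p)$. The second inequality in (1) gives $\log(q_{\max}/(1-q_{\max}))\ge r\Delta-\log k$, and hence $\beta_r(p)\ge z/(1+\log k)$. As $\|p\|_r\ge1/k$, Theorem 2 yields the bound for $\mathsf{Pow}_r$.

The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that the empirical distribution function of $m$ draws is uniformly within $\epsilon$ of the true one, except with probability $2e^{-2m\epsilon^2}$. The gap is $4$-Lipschitz in the distribution function. The empirical gap $\widehat\Delta_j$ at stage $j$ therefore satisfies
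$$
\mathbb P\big(|\widehat\Delta_j-\Delta|\ge v\,2^j/r\big)\le2e^{-8jv^2}\qquad\text{for }v>0 .
$$

Let $\ell=\lfloor\log_2z\rfloor$. For $j\ge\ell+2$ we have $\Delta\le\frac12\cdot2^j/r$, so stage $j$ stops with probability at most $2e^{-2j}$. Summing gives $\mathbb P(J\le\ell+1)\ge0.95$. Thus
$$
\pi(p)\ge0.95\cdot2^{-(\ell+1)/2}\ge\tfrac12z^{-1/2}.
$$

All the stages together read at most $Cr^2$ labels, which proves the cost bound if $\ell\le1$. If $\ell\ge2$, then $\Delta$ is at least twice the threshold of stage $\ell-1$, so
$$
\mathbb P(J<\ell-1)\le2e^{-8(\ell-1)}\le Cz^{-2}.
$$
The stages $j\ge\ell-1$ read at most $Cr^2\ell4^{-\ell}\le Cr^2z^{-3/2}$ labels. Screening therefore costs at most $Cr^2z^{-3/2}$ in expectation. The second step runs with probability at most $2^{-(\ell-1)/2}+Cz^{-2}\le Cz^{-1/2}$, and then costs at most $Cr^2/z$ in expectation. ∎

### B.3 Geometry of the Gaussian model

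Let $\Gamma(x)$ be the difference between the two largest coordinates of $\Theta^{\star\top}x$. For $i<j$, let $\nu_{ij}$ be the unit vector along $\theta^\star_i-\theta^\star_j$, and let $\Pi_{ij}$ project onto $\nu_{ij}^\perp$. Let $\Pi$ project $\mathcal H$ onto the orthogonal complement of $\Theta^\star$. By rotation invariance, all constants below depend on $\Theta^\star$ only through its Gram matrix.

The map $x\mapsto\Theta^{\star\top}x$ is onto $\mathbf 1^\perp$. We can therefore choose relatively open balls $U_{ij}\subset\nu_{ij}^\perp$ and $s_0\in(0,1]$ with the following property. For $\epsilon\le s_0$, on the slab
$$
T_{ij}(\epsilon)=\{w+s\nu_{ij}:w\in U_{ij},\ |s|\le\epsilon\},
$$
the scores of $i$ and $j$ exceed all other scores, and $\Gamma\le\epsilon/s_0$.

**Lemma 2.** *For $0<\epsilon\le1$, $r\ge1$ and $D=[\delta_1\cdots\delta_k]\in\mathcal H$,*
$$
c\epsilon\le\mathbb P(\Gamma(X)\le\epsilon)\le C\epsilon,\qquad
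\mathbb E\big[\|X\|^2e^{-r\Gamma(X)/2}\big]\le C/r, \tag{7}
$$
$$
\sum_{i<j}\|\Pi_{ij}(\delta_i-\delta_j)\|^2\ge c\,\|\Pi D\|^2 . \tag{8}
$$
*Under (L), for integers $r\ge2$, the rule $\mathsf{Pow}_r$ has $\mathbb E[\tau]\le Cr\log r$ and the rule $\mathsf{Scr}_r$ has $\mathbb E[\tau]\le Cr$.*

*Proof.* The slab $T_{12}(s_0\epsilon)$ gives the lower bound in (7). The gap $\Gamma(X)$ always equals one of the variables $|\langle\theta^\star_i-\theta^\star_j,X\rangle|$, each the absolute value of a nondegenerate Gaussian. Summing over pairs gives the upper bounds.

The left side of (8) is a positive semidefinite quadratic form. It vanishes exactly when $\delta_i-\delta_j=b_{ij}(\theta^\star_i-\theta^\star_j)$ for all pairs and some scalars $b_{ij}$. Any three columns of $\Theta^\star$ are affinely independent, so the $b_{ij}$ all agree. The kernel is therefore $\mathbb R\Theta^\star$, which proves (8).

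Under (L) we have $\Delta(p(x))\ge c_0\min\{1,\Gamma(x)\}$. By (7), the variable $z=\max\{1,r\Delta(p(X))\}$ satisfies $\mathbb P(z\le v)\le Cv/r$ for $v\ge1$. Integration gives $\mathbb E[z^{-1}]\le C(\log r)/r$ and $\mathbb E[z^{-3/2}]\le C/r$. Now apply Lemma 1. ∎

### B.4 Proof of Theorem 3

Let $A$ have order $r$, and put $q=\sigma(r\Theta^{\star\top}X)$. Consider the loss $\varphi(r\Theta^\top X,A)$ at $\Theta=\Theta^\star$. Its mean Hessian and its gradient covariance both equal the positive definite form
$$
\mathcal I_A(D)=r^2\,\mathbb E\Big[\pi_A(p(X))\sum_{i<j}q_iq_j\langle\delta_i-\delta_j,X\rangle^2\Big].
$$
By the delta method, $\Sigma_A=\|\Theta^\star\|^{-2}\,\Pi\,\mathcal I_A^{-1}\Pi$.

**Upper bounds.** On $T_{ij}(s_0/r)$ we have $\Delta(p(X))\le\Gamma(X)\le1/r$. There $q_iq_j\ge1/(ek^2)$, and each of the three rules has retention at least $1/2$.

The variable $\langle\nu_{ij},X\rangle$ is symmetric and independent of $\Pi_{ij}X$. Hence, for any $v\in\mathbb R^d$,
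$$
\mathbb E\big[\langle v,X\rangle^2\,1\{X\in T_{ij}(s_0/r)\}\big]
\ge\frac cr\,\mathbb E\big[\langle v,\Pi_{ij}X\rangle^2\,1\{\Pi_{ij}X\in U_{ij}\}\big]
\ge\frac cr\|\Pi_{ij}v\|^2 .
$$
By (8), $\mathcal I_A\succeq cr\,\Pi$, and so $\operatorname{tr}\Sigma_A\le C/r$. By Lemma 2, the three rules read on average at most $Cr^2$, $Cr\log r$ and $Cr$ labels per example. This gives the three upper bounds.

**Lower bounds.** Since $-\log k\le\log(q_{\max}/(1-q_{\max}))\le r\Gamma(X)$, the second part of Theorem 2 gives
$$
\mathbb E[\tau\mid X]\ge c\,\pi_A(p(X))\,\frac{r^2}{1+r\Gamma(X)} . \tag{9}
$$
Also $q_iq_j\le e^{-r\Gamma(X)}$ for all $i\ne j$, so
$$
\mathcal I_A(D)\le Cr^2\,\mathbb E\big[\pi_A(p(X))\,e^{-r\Gamma(X)}\|X\|^2\big]\,\|D\|^2 . \tag{10}
$$

Suppose $\tau=m$. Bounding $\pi_A$ in (10) by (9) and then applying (7) gives $\mathcal I_A(D)\le C(m/r)\|D\|^2$. As $\Pi\ne0$, we get $\operatorname{tr}\Sigma_A\ge cr/m$, so $V(A)\ge cr$.

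Suppose instead that $\pi_A=1$. Then (10) and (7) give $\operatorname{tr}\Sigma_A\ge c/r$. By (9) and (7),
$$
\mathbb E[\tau]\ge cr^2\int_0^1\mathbb P(\Gamma(X)\le\epsilon)\,\frac{r}{(1+r\epsilon)^2}\,d\epsilon\ge c\,r\log r .
$$
Thus $V(A)\ge c\log r$. ∎

### B.5 Proof of Proposition 2

For small $\epsilon>0$, choose a rotation $\Theta'$ of $\Theta^\star$ with $\|\Theta'-\Theta^\star\|=\epsilon$. Let $p(x)=\sigma(\Theta^{\star\top}x)$, and define
$$
p'(x)=\begin{cases}\sigma(\Theta'^\top x)&\text{if }\Gamma(x)\le4\epsilon\|x\|,\\ p(x)&\text{otherwise.}\end{cases}
$$
The rotation moves each score by at most $\epsilon\|x\|$. In the second case, the two parameters therefore have the same top class, and the score gaps of $\Theta'$ lie in $[\Gamma_y/2,\,3\Gamma_y/2]$. Since softmax probability gaps lie between $\min\{1,\Gamma_y\}/(2k)$ and $\Gamma_y$, the function $p'$ satisfies (L) for $\Theta'$ with $c_0=1/(3k)$.

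Hoeffding's lemma gives $\mathrm{KL}(\sigma(s)\|\sigma(s'))\le\frac12\|s-s'\|_\infty^2$. The relative entropy between the two laws of the sample is thus at most
$$
\tfrac12B\epsilon^2\,\mathbb E\big[\|X\|^2\,1\{\Gamma(X/\|X\|)\le4\epsilon\}\big]\le CB\epsilon^3 ,
$$
because $X/\|X\|$ is uniform on the sphere and independent of $\|X\|$.

Take $\epsilon=cB^{-1/3}$ with $c$ small. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Their target directions are $\epsilon/\|\Theta^\star\|$ apart. Under one of the two laws, any estimator therefore errs by at least half that distance with probability at least $1/4$. ∎

### B.6 Proof of Theorem 4

The bound on the number of labels follows from Lemma 2. By (L), the top class $y^\star(X)$ of $\Theta^{\star\top}X$ is almost surely the unique most probable label. Call example $i$ *retained* if $A_i\neq\star$. Call a retained example *missed* if $\widehat\Theta^\top X_i$ does not rank $y^\star(X_i)$ strictly first.

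**Part 1: few examples are missed.** For each $y$,
$$
\varphi(r\Theta^{\star\top}x,y)\le r\Gamma_y(x)+\sum_{l\ne y^\star(x)}e^{-r\Gamma_l(x)} .
$$
Combining this with (1) and (L) gives
$$
\mathbb E\big[\varphi(r\Theta^{\star\top}X,A)+1\{A\notin\{y^\star(X),\star\}\}\big]
\le\mathbb E\sum_{y\ne y^\star(X)}\Big(e^{-r\Gamma_y}+(1+r\Gamma_y)\,e^{-c_0r\min\{1,\Gamma_y\}}\Big)\le\frac Cr .
$$
The last step holds because each $\Gamma_y(X)$ in the sum is one of the variables $|\langle\theta^\star_i-\theta^\star_j,X\rangle|$.

A missed example either carries a label other than $y^\star(X_i)$ or contributes at least $\log2$ to the loss of $\widehat\Theta$. That loss exceeds the loss of $r\Theta^\star$ by at most $1$. As $n=r$, the number $W$ of missed examples satisfies $\mathbb E[W]\le C$.

**Part 2: finitely many sets determine the direction.** Inside each $U_{ij}$, choose small balls $U^1_{ij},\dots,U^{d-1}_{ij}$ centered at a basis of $\nu_{ij}^\perp$. Make them small enough that
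$$
\|\Pi_{ij}v\|\le C\max_l|\langle v,w_l\rangle|\qquad\text{for all }v\in\mathbb R^d\text{ and all }w_l\in U_{ij}^l . \tag{11}
$$
For $\epsilon\le s_0$, consider the sets
$$
E_{ij}^{l,\pm}=\{w\pm s\nu_{ij}:w\in U_{ij}^l,\ 0<s\le\epsilon\},
$$
together with a fixed closed ball $E_0$ on which class 1 has the strictly largest score. The Bayes label is $i$ on $E_{ij}^{l,+}$ and $j$ on $E_{ij}^{l,-}$.

Suppose each of these sets contains a retained example that is not missed. Then $v=\widehat\theta_i-\widehat\theta_j$ has positive inner product with a point of $E_{ij}^{l,+}$ and negative inner product with a point of $E_{ij}^{l,-}$. So $v$ is orthogonal to a point $w_l+s\nu_{ij}$ on the segment between them, where $w_l\in U_{ij}^l$ and $|s|\le\epsilon$. This gives $|\langle v,w_l\rangle|\le\epsilon\|v\|$.

By (11) and (8), $\|\Pi\widehat\Theta\|\le C\epsilon\|\widehat\Theta\|$. Since $\widehat\Theta\ne0$, its direction lies within $C\epsilon$ of $\pm\operatorname{dir}\Theta^\star$. If $\epsilon$ is below a small constant $\epsilon_0\le s_0$, a direction that close to $-\operatorname{dir}\Theta^\star$ ranks class 1 below class 2 throughout $E_0$, which we have excluded. Hence $\|\operatorname{dir}\widehat\Theta-\operatorname{dir}\Theta^\star\|\le C\epsilon$.

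**Part 3: each set contains many retained examples.** Take $\epsilon=u/n$ with $1\le u\le\epsilon_0n$. Each set $E_{ij}^{l,\pm}$ has probability at least $cu/n$. On it, the upper bound in (L) gives $r\Delta(p(x))\le Cu$, so Lemma 1 gives retention at least $c/\sqrt u$. On $E_0$, the retention is at least $1/(2\sqrt n)$.

The number of retained examples in each set is therefore binomial with mean at least $c_1\sqrt u$, for a constant $c_1>0$. The supposition of Part 2 holds if all these counts exceed $c_1\sqrt u/2$ and $W$ does not. The number of sets depends only on $d$ and $k$, so the Chernoff and Markov inequalities give
$$
\mathbb P\big(\|\operatorname{dir}\widehat\Theta-\operatorname{dir}\Theta^\star\|>Cu/n\big)
\le Ce^{-c_1\sqrt u/8}+\frac{2\,\mathbb E[W]}{c_1\sqrt u}\le\frac C{\sqrt u}.
$$
The error never exceeds $2$, so this bound also holds for $u>\epsilon_0n$ once $C\ge2/\epsilon_0$. Rescaling $u$ completes the proof. ∎
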